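# On the smoothness barrier for community detection in two-block stochastic blockmodel graphs with unknown covariate effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for blockmodel graphs with vertex covariates often estimate the covariate effect, subtract it, and cluster what remains. We ask when communities can be recovered if the covariates are continuous and their effect is an unknown function. We consider two blocks, $n$ independent covariates in $[0,1]^p$ with density bounded above and below, and an effect of Hölder smoothness $s$, at any edge density from bounded degree to dense. Let $\delta$ be the relative size of the block effect and let $\delta_*=n^{-(s+\min(s,1))/p}$. If $\delta/\delta_*\to\infty$, a polynomial-time spectral algorithm weakly recovers balanced blocks that are independent of the covariates, down to the Kesten–Stigum threshold of an oracle that knows the effect. When the signal-to-noise ratio also diverges, the error can be made arbitrarily small, even if the block probabilities depend on the covariates, provided they stay away from zero. Below $\delta_*$, an effect tailored to the observed covariate values can imitate communities, and every method fails. We prove this for $\delta/\delta_*\to0$ when $s\le1$, and for $\delta\le n^{-\epsilon}\delta_*$ at subpolynomial signal-to-noise ratio when $s>1$. Recovery is thus possible far below $n^{-s/p}$, the scale at which the effect can be interpolated from neighboring vertices.

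**Index Terms.** Spectral graph inference, community detection, vertex covariate, nonparametric nuisance, Kesten–Stigum threshold.

## I. Introduction

A network recorded together with vertex attributes has two sources of structure. Vertices may connect because they resemble each other in observed ways, such as age or position in the brain, or because they belong to the same hidden community. The partition of interest is usually the second one. Finding it requires telling the two sources apart.

Mu, Mele, Hao, Cape, Athreya and Priebe [1] studied this task for a stochastic blockmodel (SBM) in which a shared categorical covariate adds a constant to the edge probability. They compared a spectral algorithm that ignores the covariate with one that first estimates and subtracts its effect, and found that the second is often better. They raised continuous covariates, other forms of covariate effect and the logit link as directions for further work.

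Continuous covariates bring a new difficulty when the form of the effect is unknown. In dimension $p$, a typical vertex lies at distance $n^{-1/p}$ from its nearest neighbor. An effect of smoothness $s$ can therefore be interpolated from neighbors only to accuracy $n^{-s/p}$. When the block effect is smaller than this, the leftover covariate effect can dominate it, and can itself look like a partition into communities. In a dense graph, block effects are statistically visible down to $n^{-1/2}$, so the difficulty already arises for a Lipschitz effect of three covariates.

Parametric covariate effects are treated in [1]–[3]. The closest nonparametric work is that of Kitamura and Laage [4], who apply spectral clustering within nearest-neighbor windows under Lipschitz conditions. They allow more general block structure than we do, but their bounds contain a bias proportional to the window radius, which is at least of order $n^{-1/p}$. Péché and Perchet [5] give sufficient conditions for spectral clustering to withstand a latent geometric perturbation. In contextual models [6], covariates are a second measurement of the communities and not a competing cause of edges. Zeleneev [7] studies the reverse problem, in which the covariate effect is the target and latent structure is the nuisance.

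Without covariates, the weak recovery threshold for two balanced blocks is the Kesten–Stigum (KS) threshold [8]–[11]. Its form under known heterogeneity is understood through labeled, weighted and inhomogeneous spiked models [12]–[14]. We claim no novelty for the value of this threshold. The question here is whether it survives when the heterogeneity is unknown and rough.

We show that the answer is governed by

$$\delta_*=n^{-(s+\bar s)/p},\qquad \bar s=\min(s,1).$$

Above $\delta_*$, the oracle KS threshold for two balanced blocks is attained in polynomial time. Below $\delta_*$, recovery is impossible in the worst case over effects, given the covariates. The converse is sharp in order for $s\le1$. For $s>1$ it is sharp in the exponent at subpolynomial signal-to-noise ratio. The algorithm reverses the order of operations in [1]. It embeds first, keeping a subspace whose dimension is a small multiple of $n$. It then halves this dimension repeatedly, using held-out vertices whose covariates are unusually close.

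Several ingredients come from elsewhere. Differencing close pairs is standard in random-design variance estimation [15]–[17]. Our contrasts for $s>1$ use the two-scale idea of Dobriban, Mukherjee, Robins and Wang [18]. Bounded-length nonbacktracking statistics appear in [19], recovery through a candidate subspace in [20], held-out validation in [21], and diagonal deletion in [22]. To our knowledge, the barrier $\delta_*$ for community detection and the halving procedure that reaches it are new.

Section II defines the model, Section III gives the algorithms, and Section IV states the results. Section V discusses what remains open. The appendices contain the proofs.

## II. Models and Spectral Methods

Fix an integer $p\ge1$ and constants $s>0$ and $L\ge2$. The $C^s$ norm bounds all derivatives of order less than $s$, together with the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. The symbol $\circ$ denotes entrywise multiplication. *Leading* eigenvectors are those whose eigenvalues are largest in absolute value.

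**Definition 1 (Two-block SBM with nonparametric covariate effect).** Let $Z_1,\dots,Z_n\in[0,1]^p$ be observed and let $\sigma\in\{-1,1\}^n$ be hidden. Let $\rho,\delta\in(0,1]$. Let $F,G$ be symmetric functions on $[0,1]^p\times[0,1]^p$ with

$$\|F\|_{C^s},\|G\|_{C^s}\le L,\quad \tfrac1L\le F\le1-\tfrac1L,\quad G\ge\tfrac1L,\quad 0\le F\pm\delta G\le1.$$

Write $F_{ij}=F(Z_i,Z_j)$, and similarly $G_{ij}$. Given $Z$ and $\sigma$, the symmetric adjacency matrix $A$ has zero diagonal and independent entries

$$A_{ij}\sim\mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=\rho\,(F_{ij}+\delta G_{ij}\sigma_i\sigma_j),\qquad i<j.$$

The labels $\sigma_i$ are independent given $Z$. They are *balanced* if they are uniform given $Z$. They are *nondegenerate* if $1/L\le\mathbb P(\sigma_i=1\mid Z)\le1-1/L$ for all $i$.

We put $d=n\rho$, which is the order of the expected degree. The quantities $\rho,\delta,F,G$ are unknown and may vary with $n$. The functions $F,G$ may also depend on $Z$, but not on $\sigma$.

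**Example 1 (Additive model).** Take $G=1$. The two-block homogeneous model of [1] has $\rho F_{ij}=(a+b)/2+\beta\mathbf 1\{Z_i=Z_j\}$ and $\rho\delta=(a-b)/2$, with binary $Z_i$. Here the covariate term may be any Hölder function.

**Example 2 (Unknown link).** Let $P_{ij}=\rho\,\Psi(f(Z_i,Z_j)+\delta\sigma_i\sigma_j)$, where $f$ is symmetric with bounded $C^s$ norm and $\Psi:\mathbb R\to(0,1)$ is smooth with $\Psi'>0$. This is Definition 1, for a suitable $L$, with $F\pm\delta G=\Psi(f\pm\delta)$. It includes the logit link.

**Definition 2 (Signal-to-noise ratio and overlap).** Let $V_{ij}=F_{ij}(1-\rho F_{ij})$, and let $K$ be the $n\times n$ matrix with entries $G_{ij}^2/V_{ij}$. Define

$$\lambda=\rho\delta^2\|K\|,\qquad \mathrm{ov}(\hat\sigma)=\frac{|\langle\hat\sigma,\sigma\rangle|}{n}\quad\text{for }\hat\sigma\in\{-1,1\}^n.$$

We always have $\lambda\asymp d\delta^2$. For the ordinary sparse SBM with edge probabilities $a/n$ and $b/n$, $\lambda$ tends to the KS ratio $(a-b)^2/(2(a+b))$.

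**Definition 3 (Nonbacktracking matrices).** Let $X$ be symmetric with zero diagonal. Then $B_t(X)_{ij}$ is the sum, over nonbacktracking walks of length $t$ from $i$ to $j$, of the product of the entries of $X$ along the walk.

Let $H_k(X)=X^{\circ k}$ for odd $k$ and $H_k(X)=\mathrm{diag}(X^{\circ k}\mathbf 1)$ for even $k$. Inclusion–exclusion on initial back-and-forth steps gives

$$B_0=\mathrm{Id},\qquad B_t=\sum_{k=1}^t(-1)^{k-1}H_kB_{t-k}.\tag{1}$$

**Definition 4 (Grid closure).** The $J$-grid divides $[0,1]^p$ into $J^p$ equal bins, and so partitions the vertices. For a subspace $\mathcal V$ of vertex-indexed vectors, $\mathrm{cl}_J\mathcal V$ is the span of the restrictions of vectors in $\mathcal V$ to single bins. It contains $\mathcal V$ and has dimension at most $J^p\dim\mathcal V$.

## III. Model-based Spectral Inference

The algorithm combines rows of $A$ so that the covariate effect nearly cancels.

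**Definition 5 (Contrast).** A *contrast* is a unit vector $u\in\mathbb R^n$ supported on at most $q$ vertices, where $q$ is a constant. Its *bias* is $\max_j|\sum_iu_iF_{ij}|$.

We construct contrasts $u_1,u_2,\dots$ with disjoint supports from the covariates alone.

*For $s\le1$.* Repeatedly match the two closest unmatched vertices $i,j$, and take $(e_i-e_j)/\sqrt2$.

*For $s>1$.* Let $q-1$ be the dimension of the space of polynomials of degree less than $s$ on $\mathbb R^p$. Fix small disjoint closed balls $\mathcal B_1,\dots,\mathcal B_{q-1}\subset(0,1)^p$ such that interpolation by these polynomials is uniquely solvable at any choice of one point from each ball. Rescale each bin of the $\lfloor n^{1/p}\rfloor$-grid to the unit cube. Call a bin *usable* if it contains exactly $q$ covariates, namely $z_0,z_1\in\mathcal B_1$ and $z_a\in\mathcal B_a$ for $2\le a<q$. Its contrast is the normalized coefficient vector of the functional $f\mapsto f(z_0)-(\mathcal If)(z_0)$, where $\mathcal I$ interpolates at $z_1,\dots,z_{q-1}$. Order the usable bins by increasing *gap* $|z_0-z_1|$.

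The tuning constants are a small $\alpha>0$, a large power of two $M_*$, a walk length $\ell$, a finite family $\mathcal W$ of positive symmetric weight functions, and a rounding level $T\ge0$. Put $\gamma=2\bar s/p$ if $p>2\bar s$ and $\gamma=1/2$ otherwise. For $M$ a power of two, define

$$\kappa=\frac{1-\gamma}{4p+8},\qquad J_M=\lceil\min(M,n/M)^\kappa\rceil,\qquad N_M=J_M^{2p+4}M.$$

Let $M_0$ be the largest power of two not exceeding $\alpha n$. Put $J_*=J_{M_*}$ and $N_*=J_*^{2p+2}M_*^2$.

Reserve the first $J_*^pN_*$ contrasts. Divide the following ones, in order, into batches of sizes $N_{2M_*},N_{4M_*},\dots,N_{M_0}$. If there are too few contrasts, the output is arbitrary. Hold out all vertices in the reserved and batched contrasts. Among the other vertices, discard those whose bin in the $\lceil\log n\rceil$-grid has fewer than $n^{0.9}$ remaining members. Call the resulting vertex set $I$.

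**Algorithm 1: Candidate subspace from the adjacency matrix on $I$**

1. Let $\hat P_{ij}$ be the edge density of $A_{II}$ between the bins of $i$ and $j$ in the $\lceil\log n\rceil$-grid.
2. For each $w\in\mathcal W$, let $X=w\circ(A_{II}-\hat P)$ with its diagonal set to zero. Compute $B_1(X),\dots,B_\ell(X)$ by (1).
3. Put $a=\alpha/(3\ell|\mathcal W|+3)$. Take the $\lfloor an\rfloor$ leading eigenvectors of $A_{II}$ and of each matrix from Step 2. Output their span $\mathcal V_{M_0}$, which has dimension at most $M_0$.

For a contrast $u_k$, let $D_k\in\mathbb R^I$ have entries $\sum_iu_{ki}A_{ij}$. Given $N$ contrasts and a subspace $\mathcal U$ with orthogonal projection $\Pi$, define

$$\hat\Sigma=\frac1N\sum_k\Pi\,\mathrm{off}(D_kD_k^\top)\,\Pi,\tag{2}$$

where $\mathrm{off}$ sets the diagonal to zero.

**Algorithm 2: Estimation of block assignments by halving**

1. Compute $\mathcal V_{M_0}$ by Algorithm 1.
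2. For $M=M_0,M_0/2,\dots,2M_*$, form (2) from $\mathcal U_M=\mathrm{cl}_{J_M}\mathcal V_M$ and the batch of size $N_M$. Let $\mathcal V_{M/2}$ be the span of its $M/2$ leading eigenvectors.
3. Choose $N_*$ reserved contrasts whose first vertices lie in a common bin of the $J_*$-grid. Form (2) from these and $\mathcal U_{M_*}=\mathrm{cl}_{J_*}\mathcal V_{M_*}$. Let $\hat x$ be its leading unit eigenvector, extended by zero outside $I$.
4. Output $\hat\sigma_i=\mathrm{sign}(\sqrt n\,\hat x_i+T\xi_i)$, where the $\xi_i$ are independent and uniform on $[-1,1]$. Break ties arbitrarily.

Both algorithms run in polynomial time. Neither uses $\rho$, $\delta$, $F$ or $G$.

## IV. Spectral Inference Performance

### A. Main idea

Algorithm 1 finds a subspace that captures a fixed share of $\sigma$. This subspace may also contain polynomially many directions created by $F$, some much stronger than the block signal.

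Each held-out contrast carries the block signal at strength $\delta$, while the $k$-th contrast has bias of order at most $\delta_*k^{\bar s/p}$. In a batch of somewhat more than $M$ contrasts, the covariate effect therefore contributes a trace much smaller than $M\delta^2$. It cannot fill half of the $M$ directions at the strength of the signal, so half can be discarded. A smaller subspace needs fewer contrasts, and these can be chosen with smaller bias. The last step uses only a bounded number of the best contrasts.

### B. Recovery above the barrier

**Theorem 1.** *Let the $Z_i$ be i.i.d. If $s>1$, assume that their density lies between $1/L$ and $L$. If $s\le1$, their law is arbitrary and may vary with $n$. Suppose that $\delta/\delta_*\to\infty$, and fix $\epsilon,\eta\in(0,1)$. For each statement below there are tuning constants, depending only on $p,s,L,\epsilon,\eta$, for which Algorithm 2 satisfies it.*

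*(a) If the labels are balanced and $\lambda\ge1+\epsilon$ with probability tending to one, then*

$$\liminf_n\mathbb P\{\mathrm{ov}(\hat\sigma)\ge c_\epsilon\}\ge1-\eta,$$

*where $c_\epsilon>0$ depends only on $p,s,L,\epsilon$.*

*(b) If the labels are nondegenerate and $d\delta^2\to\infty$, then*

$$\liminf_n\mathbb P\{\mathrm{ov}(\hat\sigma)\ge1-\eta\}\ge1-\eta.$$

Part (b) needs no smoothness or model for the dependence of the blocks on the covariates. Both parts follow from a statement about fixed covariates.

**Proposition 1.** *Let the covariates be deterministic. Suppose that, for constants $c_1>0$ and $\gamma\in(0,1)$ and a sequence $\epsilon_n\to0$, there are $\lfloor c_1n\rfloor$ contrasts $u_k$ with disjoint supports such that:*

- *the bias of $u_k$ is at most $\epsilon_n\delta k^{\gamma/2}$ for every $k$;*
- *the covariates in the support of $u_k$ have diameter at most $\epsilon_n$ for $k\le\sqrt n$.*

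*Then (a) and (b) hold for Algorithm 2 run with these contrasts and this $\gamma$. The constants may also depend on $q,c_1,\gamma$.*

### C. Impossibility

The first converse shows that the condition on $\lambda$ in Theorem 1(a) cannot be improved, even by an oracle. Its proof adapts the second moment argument of [23].

**Proposition 2.** *Let the covariates be deterministic and the labels balanced. If $\lambda\le1-\epsilon$, then $\mathbb E\,\mathrm{ov}(\hat\sigma)\to0$ for every estimator, even one that knows $\rho,\delta,F,G$.*

The second converse shows that the barrier is present near every covariate effect.

**Theorem 2.** *Let the labels be balanced and let $(F^0,G)$ satisfy Definition 1. Assume one of the following.*

*(i) The covariates are deterministic, are pairwise at distance at least $r$, and $\delta/r^s\to0$.*

*(ii) The covariates are i.i.d. with density at most $L$, $s\le1$, and $\delta/\delta_*\to0$.*

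*(iii) The covariates are i.i.d. with density at most $L$, $s>1$, $\delta\le n^{-\epsilon}\delta_*$ for a fixed $\epsilon>0$, and $d\delta^2\le n^{o(1)}$.*

*Then for every estimator, even one that knows $\rho,\delta,F^0,G$, there is a symmetric effect $F$, depending on $Z$ but not on $\sigma$, such that $\|F-F^0\|_{C^s}\to0$ and $\mathbb E\,\mathrm{ov}(\hat\sigma)\to0$ under $(F,G)$.*

The perturbed model satisfies Definition 1 with $2L$ in place of $L$, and $\lambda$ changes by a factor $1+o(1)$. Cases (i) and (ii) place no restriction on $\lambda$.

**Remark 1.** For $s\le1$, the effect can be fixed before the sample is drawn if the covariate law is also unknown. Take this law uniform on a regular grid with $\omega_nn^2$ points, where $\omega_n\to\infty$ so slowly that $\delta/r^s\to0$ for the spacing $r$. In the proof of (i), attach the decoy signs to all grid points in advance. The sample has no ties with probability tending to one, so the proof applies unchanged. Since Theorem 1 allows every law when $s\le1$, the barrier is $\delta_*$ in this minimax sense too.

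### D. Consequences

**Corollary 1.** *Let the covariates be i.i.d. with density between $1/L$ and $L$, and let the labels be balanced. Suppose that $d\asymp n^\theta$ with $0\le\theta\le1$, and that $\lambda$ is bounded and at least $1+\epsilon$. Weak recovery is possible in polynomial time if $\theta<2(s+\bar s)/p$. It is impossible, in the sense of Theorem 2, if $\theta>2(s+\bar s)/p$.*

*Proof.* Here $\delta\asymp n^{-\theta/2}$. Apply Theorems 1 and 2. ∎

Thus an unknown Lipschitz effect of up to three covariates leaves the threshold unchanged at every edge density. With five or more covariates, it makes the threshold unattainable in dense graphs.

**Remark 2.** Suppose that the density is bounded above and below and that $\delta_*\ll\delta\ll n^{-s/p}$. The expected fraction of vertices within distance $tn^{-1/p}$ of another vertex is $O(t^p)$. Deleting these vertices, with $t\to0$ slowly, puts us in case (i) of Theorem 2. In this range, recovery above the threshold is therefore possible, but becomes impossible in the worst case once a vanishing fraction of the vertices is removed. Likewise, a regular grid of covariates rules out recovery throughout this range.

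## V. Discussion

For two blocks, the analysis gives two separate requirements for community detection under an unknown covariate effect. The block signal must exceed the edge noise, as measured by $\lambda$. It must also exceed the amount by which a smooth function can separate the closest vertices, as measured by $\delta_*$. When both hold, the effect never has to be estimated to accuracy $\delta$. A coarse adjustment suffices, and the covariates are then used to choose among the directions of the embedding.

Several questions remain. We do not treat $\lambda=1$ or more than two blocks. For $s>1$, we do not locate the barrier when $\lambda$ grows polynomially, or when the effect must be fixed before the covariates are sampled. Theorem 1(b) gives no error exponent. In the spirit of [1], it would be useful to know whether the oracle Chernoff exponent is also attainable down to $\delta_*$.

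## Appendix A: Proof of Proposition 1

### A. Preliminaries

Constants $c,C>0$ depend only on $p,s,L,q,\gamma$, and $n$ is large. Since $\lambda\ge1$, we have $d\ge d\delta^2\ge c$. Put $\bar\sigma=\sigma_I/\sqrt n$, so that $\|\bar\sigma\|\le1$.

Write $\mathrm{sv}_j$ for the $j$-th largest singular value. We use the standard inequalities

$$\mathrm{sv}_{j+1}(W)\le\|W\|_F/\sqrt j,$$

$$\mathrm{sv}_{i+j+1}(W+W')\le\mathrm{sv}_{i+1}(W)+\mathrm{sv}_{j+1}(W'),\qquad \mathrm{sv}_{i+j+1}(WW')\le\mathrm{sv}_{i+1}(W)\,\mathrm{sv}_{j+1}(W').\tag{3}$$

If $\mathcal V$ contains $j$ leading eigenvectors of a symmetric matrix $W$, then

$$\mathrm{dist}(Wx,\mathcal V)\le\mathrm{sv}_{j+1}(W)\,\|x\|.\tag{4}$$

Because $(2p+4)\kappa\le1/2$, the batch sizes grow geometrically up to constants. Hence

$$\sum_{M'\le M}N_{M'}\le CN_M\le C\sqrt{nM}.\tag{5}$$

The algorithm therefore uses at most $C\sqrt\alpha\,n$ contrasts, which are available when $\alpha$ is small. Only $o(n)$ further vertices are discarded, so $|I|\ge(1-C\sqrt\alpha)n$.

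Call a vector $g$ *regular* if $g_i=g(Z_i)$ for a function with $c\le g\le C$ and $\bar s$-Hölder constant at most $C$.

**Lemma 1.** *Let $g$ be regular, let $\|y\|\le1$, and let $\Pi$ project onto $\mathrm{cl}_J\mathcal V$. Then*

$$\|\Pi(g\circ y)-g\circ\Pi y\|\le CJ^{-\bar s},\qquad \mathrm{dist}(y,\mathrm{cl}_J\mathcal V)\le C\,\mathrm{dist}(g\circ y,\mathcal V)+CJ^{-\bar s}.$$

*Proof.* Approximate $g$ uniformly, to within $CJ^{-\bar s}$, by a function $g_J\ge c$ that is constant on bins. Multiplication by $g_J$ commutes with $\Pi$. Multiplication by $1/g_J$ maps $\mathcal V$ into $\mathrm{cl}_J\mathcal V$. ∎

### B. The candidate subspace

**Lemma 2.** *If the labels are nondegenerate and $d\delta^2\to\infty$, then*

$$\mathrm{dist}(\bar\sigma,\mathcal U_{M_0})\le C\alpha^{\kappa\bar s}+o_P(1).$$

*Proof.* All vectors and matrices are restricted to $I$. Let $r=\sigma-\mathbb E\sigma$ and

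$$g(z)=\frac1n\sum_{j\in I}G(z,Z_j)\sigma_jr_j.$$

Since $2/L\le\sigma_jr_j\le2$, the vector $g$ is regular. We have $\mathbb E\|\rho Fr\|^2\le\rho^2n^2\le nd$ and $\mathbb E\|(A-\mathbb E[A\mid\sigma])r\|^2\le4nd$. The missing diagonal contributes $O(\rho\sqrt n)$. Thus

$$Ar=d\delta\sqrt n\;g\circ\bar\sigma+O_P(\sqrt{nd})$$

in Euclidean norm. Also $\|A\|_F^2=O_P(nd)$, so $\mathrm{sv}_{\lfloor an\rfloor+1}(A)=O_P(\sqrt d)$. By (4), $\mathrm{dist}(g\circ\bar\sigma,\mathcal V_{M_0})=O_P((d\delta^2)^{-1/2})$. Apply Lemma 1 with $J_{M_0}\ge\alpha^{-\kappa}$. ∎

**Lemma 3.** *Suppose that the labels are balanced, $\lambda\ge1+\epsilon$, and $d\delta^2$ is bounded. For a suitable $\mathcal W$, every sufficiently small $\alpha$ and every $\eta>0$, there is an $\ell$ such that the projection of $\bar\sigma$ onto $\mathcal V_{M_0}$ has squared norm at least $c\epsilon$ with probability at least $1-\eta-o(1)$. These choices do not depend on the bound on $d\delta^2$.*

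*Proof.* We work on $I$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on the tuning constants and on the bound on $d\delta^2$.

*Step 1: Weights.* The functions $G/(F(1-\rho F))$ take values in $[1/L,L^3]$ and are uniformly Hölder. Let $\mathcal W$ be a finite family with values in this interval that approximates each of them uniformly within a factor $1\pm\epsilon'$. Fix the member $w$ that approximates the true function, and define

$$S_{ij}=\frac{\sqrt d\,\delta}{n}w_{ij}G_{ij},\qquad Q_{ij}=\frac{w_{ij}^2V_{ij}}n,\qquad \mu=\|S\|,\qquad \nu=\|Q\|.$$

Entrywise comparison of positive matrices gives

$$\frac{\mu^2}{\nu}\ge\Big(\frac{1-\epsilon'}{1+\epsilon'}\Big)^2\rho\delta^2\|K_{II}\|.$$

The entries of $K$ are bounded above and below, so $\|K_{II}\|\ge(1-C\alpha^{1/4})\|K\|$. For small $\epsilon'$ and $\alpha$ we get $\mu^2/\nu\ge1+\epsilon/2$. Also $\nu\ge c$.

The entries of $S$ are within a factor $C$ of one another. The same is then true of its Perron vector. Hence, entrywise and for all $t\ge0$,

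$$c\mu^t\mathbf 1\le S^t\mathbf 1\le C\mu^t\mathbf 1.\tag{6}$$

*Step 2: Walks with oracle centering.* Let $Y_{ij}=w_{ij}(A_{ij}-\rho F_{ij})/\sqrt d$ for $i\ne j$, and $Y_{ii}=0$. Then

$$\mathbb E[Y_{ij}\mid\sigma]=S_{ij}\sigma_i\sigma_j,\qquad \mathbb E[Y_{ij}^2\mid\sigma]=Q_{ij}+Q'_{ij}\sigma_i\sigma_j,$$

with deterministic $Q'_{ij}$. Moreover $|\mathbb E[Y_{ij}^k\mid\sigma]|=O(1/n)$ for each fixed $k\ge1$. Put $x_t=B_t(Y)\sigma$. We claim that, for $t\le\ell$,

$$\mathbb E\|B_t(Y)\|_F^2\le\nu^tn+O(1),\qquad \|\mathbb E\,x_tx_t^\top\|=O(1),\tag{7}$$

$$\langle\sigma,x_\ell\rangle=\mathbf 1^\top S^\ell\mathbf 1+o_P(n),\qquad \|x_\ell\|^2=\sum_{k=0}^\ell\mathbf 1^\top Q^k(S^{\ell-k}\mathbf 1)^{\circ2}+o_P(n).\tag{8}$$

Expand each quantity as a sum over walks, and group the terms by the shape of the graph that the walks cover. There are boundedly many shapes. A shape with $v$ vertices and $e$ distinct edges contributes $O(n^{v-e})$ to the expectation. A connected shape therefore contributes $O(n)$ if it is a tree and $O(1)$ otherwise.

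On a tree, nonbacktracking walks are paths, and the products $\sigma_i\sigma_j$ over the edges are independent uniform signs. In particular, the $Q'$ terms average to zero. The tree contributions are as follows.

- For $\|B_t(Y)\|_F^2$, the two paths have the same endpoints and so coincide. They contribute $\mathbf 1^\top Q^t\mathbf 1$.
- For $\langle\sigma,x_\ell\rangle$, the signs along the single path cancel. It contributes $\mathbf 1^\top S^\ell\mathbf 1$.
- For $\|x_\ell\|^2$, the two paths share an initial segment of some length $k$ and are then disjoint. They contribute the $k$-th summand in (8).

Dropping the requirement that the vertices be distinct changes these sums by $O(1)$. In the variance of either statistic in (8), vertex-disjoint terms are independent. All other pairs of terms form connected shapes, so both variances are $O(n)$. This proves (8) and the first part of (7).

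For the second part of (7), consider $\mathbb E[x_t(i)x_t(j)]$ with $i\ne j$. A single walk term has mean zero, because flipping all labels changes its sign and preserves the law of $Y$. Vertex-disjoint pairs of walks therefore contribute zero. Connected pairs contribute $O(n^{v-2-e})=O(1/n)$. The diagonal entries are $O(1)$, so all absolute row sums are $O(1)$.

By (6) and (8), with probability tending to one,

$$\langle\sigma,x_\ell\rangle\ge c\mu^\ell n,\qquad \|x_\ell\|^2\le Cn\sum_{k=0}^\ell\nu^k\mu^{2(\ell-k)}\le C\mu^{2\ell}n/\epsilon.\tag{9}$$

*Step 3: The covariate effect left after centering.* Divide the matrix $X$ of Algorithm 1 by $\sqrt d$. This changes none of the eigenvectors used.

The variables $A_{ij}-\rho F_{ij}$ have mean zero, have variance at most $\rho$, and are pairwise uncorrelated. Each entry of $\hat P$ averages at least $cn^{1.8}$ of the $A_{ij}$. By Chebyshev's inequality and a union bound over pairs of bins, $\max|\hat P_{ij}-\mathbb E\hat P_{ij}|\le\sqrt\rho\,n^{-0.8}$ with probability tending to one. Continuity of $F$ gives $\max|\mathbb E\hat P_{ij}-\rho F_{ij}|=o(\rho)$. Thus

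$$X-Y=\Delta'+\Delta'',$$

where $\Delta'$ is deterministic with entries $o(\sqrt d/n)$, and $\Delta''$ has entries $O(n^{-1.3})$ on this event. In particular $\|\Delta'\|_F^2=o(n)$ and $\|\Delta''\|=o_P(1)$.

By (7), $\mathbb E\|\Delta'x_t\|^2=O(\|\Delta'\|_F^2)=o(n)$. For $k\ge2$, the bounds $|X_{ij}|,|Y_{ij}|\le C/\sqrt d$ give $\max|X_{ij}^k-Y_{ij}^k|=o_P(1/n)$, so $\|H_k(X)-H_k(Y)\|=o_P(1)$. Consequently, for all $k,t\le\ell$,

$$\|H_k(X)-H_k(Y)\|_F=o_P(\sqrt n),\qquad \|(H_k(X)-H_k(Y))x_t\|=o_P(\sqrt n).\tag{10}$$

By (1) and (10), the vectors $x_t$ satisfy

$$x_t=\sum_{k=1}^t(-1)^{k-1}H_k(X)x_{t-k}+\zeta_t,\qquad \|\zeta_t\|=o_P(\sqrt n).$$

Solving this recursion yields

$$x_\ell=B_\ell(X)\sigma+\sum_{t=1}^\ell B_{\ell-t}(X)\zeta_t.\tag{11}$$

*Step 4: Singular values.* The count of connected shapes gives $\|H_k(Y)\|_F=O_P(\sqrt n)$. By (1), $B_t(X)-B_t(Y)$ is a bounded sum of products of matrices with Frobenius norm $O_P(\sqrt n)$. By (10), each product has a factor with Frobenius norm $o_P(\sqrt n)$. Using (3), with $j=\lfloor an\rfloor$, we obtain

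$$\mathrm{sv}_{j+1}(B_t(X))\le\frac{C\|B_t(Y)\|_F}{\sqrt{an}}+o_P(1).$$

Combine this with (4), (7), (11) and Markov's inequality. With probability at least $1-\eta-o(1)$,

$$\mathrm{dist}(x_\ell,\mathcal V_{M_0})\le C\sqrt{\frac{\nu^\ell n}{a\eta}}.$$

Now $1/a$ grows linearly in $\ell$, whereas $(\mu^2/\nu)^\ell\ge(1+\epsilon/2)^\ell$. For large $\ell$, this distance is therefore an arbitrarily small multiple of $\mu^\ell\sqrt n$. If $\Pi$ projects onto $\mathcal V_{M_0}$, then (9) gives

$$\|\Pi\bar\sigma\|\,\|x_\ell\|\ge\langle\bar\sigma,\Pi x_\ell\rangle\ge c\mu^\ell\sqrt n.$$

Hence $\|\Pi\bar\sigma\|^2\ge c\epsilon$. ∎

### C. Halving the dimension

Divide each $D_k$ by $\rho\delta\sqrt n$, which again changes no eigenvectors. At each step, condition on $\sigma_I$, on $A_{II}$, and on the labels and rows of the contrasts already used. The current subspace is then fixed, and the $D_k$ in the current batch are independent. Expectations in this subsection are conditional in this sense.

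Given also the labels in its support, $D_k$ has independent entries with variance at most $1/(d\delta^2)\le C$. Its mean is

$$m_k=\frac1{\delta\sqrt n}\sum_iu_{ki}F_{iI}+\sum_iu_{ki}\sigma_i\,G_{iI}\circ\bar\sigma.\tag{12}$$

The first term is the bias. By hypothesis it has entries at most $\epsilon_nk^{\gamma/2}/\sqrt n$, so $\|m_k\|_\infty\le C$.

Consider a batch of size $N$. Let $R$ be a deterministic upper bound for $n\|m_k\|_\infty^2$ on the batch, and put

$$\Sigma=\frac1N\sum_k\mathbb E\,\Pi m_km_k^\top\Pi,\qquad E=\hat\Sigma-\mathbb E\hat\Sigma.$$

**Lemma 4.** *We have $\mathrm{tr}\,\Sigma\le R$ and $\|\mathbb E\hat\Sigma-\Sigma\|\le R/n$. For every fixed $x\in\mathcal U$,*

$$\mathbb E\|Ex\|^2\le\frac CN(\dim\mathcal U+R)(\|x\|^2+x^\top\Sigma x),\qquad \mathbb E\|E\|_F^2\le\frac CN(\dim\mathcal U+R)^2.$$

*Proof.* The first two claims follow from $\|m_k\|_\infty^2\le R/n$ and $\mathbb E\,\mathrm{off}(D_kD_k^\top)=\mathbb E\,\mathrm{off}(m_km_k^\top)$.

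For the others, fix the held-out labels and write $D_k=m+\xi$. The quantity $y^\top\mathrm{off}(D_kD_k^\top)x$ is the sum of the three terms

$$\langle m,x\rangle\langle m,y\rangle-\sum_im_i^2x_iy_i,\qquad \sum_i\xi_i\big(y_i\langle m,x\rangle+x_i\langle m,y\rangle-2m_ix_iy_i\big),\qquad \sum_{i\ne j}y_ix_j\xi_i\xi_j.$$

Each has second moment at most $C(\|x\|^2+\langle m,x\rangle^2)(\|y\|^2+\langle m,y\rangle^2)$. Sum over $y$ in an orthonormal basis of $\mathcal U$, and use $\|m\|^2\le R$. Then average over the labels and use independence across $k$. This gives the bound on $Ex$. Summing that bound over $x$ in an orthonormal basis gives the last claim. ∎

**Lemma 5.** *At step $M$ of Algorithm 2, let $\Pi$ project onto $\mathcal U_M$. There is a regular $g$ such that*

$$\mathbb E\,\mathrm{dist}\big(\Pi(g\circ\bar\sigma),\mathcal V_{M/2}\big)\le C/J_M.$$

*Proof.* Write $J=J_M$. By (5), the contrasts in this batch have indices at most $J_*^pN_*+CN_M$. Since $J_*^pN_*$ is bounded and $\epsilon_n\to0$, we may take $R=CN_M^\gamma$. Since $(2p+6)\kappa\le1-\gamma$, this gives $R\le CM/J^2$. Also $\dim\mathcal U_M\le J^pM$. By (3) and Lemma 4,

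$$\mathbb E\,\mathrm{sv}_{M/2+1}(\hat\Sigma)\le\frac{4R}M+\frac{2\,\mathbb E\|E\|_F}{\sqrt M}+\frac Rn\le\frac C{J^2}.\tag{13}$$

The held-out labels are independent with variance at least $c$. So (12) implies, in the positive semidefinite order,

$$\mathbb E\,m_km_k^\top\succeq c\sum_iu_{ki}^2\,(G_{iI}\circ\bar\sigma)(G_{iI}\circ\bar\sigma)^\top.$$

Let $g=N_M^{-1}\sum_{k,i}u_{ki}^2G_{iI}$. This is a convex combination of rows of $G$, so it is regular. With $v=\Pi(g\circ\bar\sigma)$, Jensen's inequality gives $\Sigma\succeq c\,vv^\top$.

Set $x=(\Sigma+J^{-2}\mathrm{Id})^{-1}v$, which lies in $\mathcal U_M$. Then

$$\langle v,x\rangle=x^\top\Sigma x+J^{-2}\|x\|^2\ge c\langle v,x\rangle^2.$$

It follows that $x^\top\Sigma x\le C$ and $\|x\|\le CJ$. Now write

$$v=\hat\Sigma x+(\Sigma-\mathbb E\hat\Sigma)x+J^{-2}x-Ex.$$

By (4) and (13), the first term has expected distance at most $C/J$ from $\mathcal V_{M/2}$. The second and third terms have norm at most $C/J$. Finally, Lemma 4 gives $\mathbb E\|Ex\|^2\le CJ^{p+2}M/N_M\le C/J^2$. ∎

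### D. Completion of the proof

Let $y_M$ be the projection of $\bar\sigma$ onto $\mathcal U_M$, and let $\Delta_M=\mathrm{dist}(y_M,\mathcal U_{M/2})$. Since $J_{M/2}\asymp J_M$, Lemma 5 and both parts of Lemma 1 give $\mathbb E\Delta_M\le CJ_M^{-\bar s}$. Moreover

$$\|y_M\|^2=\langle\bar\sigma,y_M\rangle\le\langle y_{M/2},y_M\rangle+\Delta_M,$$

so $\|y_{M/2}\|^2\ge\|y_M\|^2-2\Delta_M$. The losses are summable from both ends of the schedule:

$$\sum_M\mathbb E\Delta_M\le C\sum_M\big(M^{-\kappa\bar s}+(M/n)^{\kappa\bar s}\big)\le C\big(M_*^{-\kappa\bar s}+\alpha^{\kappa\bar s}\big).$$

Fix $\tau>0$ and write $y=y_{M_*}$. For small $\alpha$ and large $M_*$, Markov's inequality gives

$$\|y\|^2\ge\|y_{M_0}\|^2-\tau\tag{14}$$

with probability at least $1-\eta/3$.

Consider Step 3 of Algorithm 2. Let $z_*$ be the center of the chosen bin and put $g_j=G(z_*,Z_j)$. The chosen contrasts have bounded indices, so their biases are $o(\delta)$ and their diameters are $o(1)$. By (12),

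$$\Big\|m_k-\Big(\sum_iu_{ki}\sigma_i\Big)g\circ\bar\sigma\Big\|\le CJ_*^{-\bar s}.$$

Let $\Pi$ project onto $\mathcal U_{M_*}$ and put $v=\Pi(g\circ\bar\sigma)$. Lemma 4, with $R=C$, and the choice of $N_*$ give

$$\mathbb E\|\hat\Sigma-\pi vv^\top\|\le CJ_*^{-\bar s}$$

for a constant $\pi\in[c,C]$. By Lemma 1, $\|v-g\circ y\|\le CJ_*^{-\bar s}$. For large $M_*$, with probability at least $1-\eta/3$, we therefore have

$$\|\hat\Sigma-\pi vv^\top\|\le\tau,\qquad \|v-g\circ y\|\le\tau.\tag{15}$$

*Part (a).* By passing to subsequences, we may assume that $d\delta^2$ is bounded or diverges. Choose $\alpha$ and $M_*$ as above, and then choose $\ell$ by Lemma 3 with $\eta/3$ in place of $\eta$. Lemma 2 or Lemma 3, together with (14), gives $\|y\|^2\ge c\epsilon$ when $\tau$ is small. Since $v\in\mathcal U_{M_*}$,

$$\langle v,\bar\sigma\rangle=\langle v,y\rangle\ge\|y\|^2/L-\tau\ge c\epsilon.$$

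Also $c\epsilon\le\|v\|\le L$. By (15) and the Davis–Kahan theorem, $\hat x$ is within $C\tau/\epsilon^2$ of $\pm v/\|v\|$. For small $\tau$ this gives $|\langle\hat x,\bar\sigma\rangle|\ge c_2$, where $c_2=c\epsilon$ does not depend on $\eta$.

Take $T=2/c_2$. The conditional mean of $\hat\sigma_i$ is $t_i=\sqrt n\,\hat x_i/T$ clipped to $[-1,1]$, and clipping changes $t_i$ by at most $t_i^2$. Averaging over the $\xi_i$ only,

$$\frac1n\,|\mathbb E_\xi\langle\hat\sigma,\sigma\rangle|\ge\frac{c_2}T-\frac1{T^2}=\frac{c_2^2}4.$$

The conditional variance of $\langle\hat\sigma,\sigma\rangle/n$ is at most $1/n$. This proves (a), with $c_\epsilon=c_2^2/8$.

*Part (b).* For small $\alpha$, Lemma 2 and (14) give $\|y-\bar\sigma\|^2\le2\tau$. By (15) and the Davis–Kahan theorem, $\hat x$ is within $C\sqrt\tau$ of $\pm g\circ\bar\sigma/\|g\circ\bar\sigma\|$. The entries of $g\circ\bar\sigma/\|g\circ\bar\sigma\|$ have the signs of $\sigma_I$ and magnitude at least $c/\sqrt n$. With $T=0$, at most $C(\tau+\sqrt\alpha)n$ vertices are misclassified, up to a global sign. Taking $\tau$ and $\alpha$ small proves (b). ∎

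## Appendix B: Proof of Theorem 1

**Lemma 6.** *Under the covariate assumptions of Theorem 1, there is a constant $c_1>0$ such that, with probability tending to one, the construction yields at least $c_1n$ contrasts. Their biases $b_k$ satisfy*

$$b_k\le\Gamma\,\delta_*k^{\bar s/p}\qquad(k\le c_1n),$$

*where $\Gamma=O_P(1)$ depends only on the covariates. The supports of the first $\sqrt n$ contrasts have diameters tending to zero in probability.*

*Proof for $s\le1$.* Let $r_k$ be the $k$-th matching distance, so that $b_k\le Lr_k^s$. Take a grid with $m\ge n$ bins, and let $U$ be $n$ minus the number of occupied bins. By concavity, the expected number of occupied bins is largest when the bins are equally likely. Thus

$$\mathbb EU\ge n-m\big(1-(1-1/m)^n\big)\ge\frac{n^2}{4m}.$$

Deleting a vertex changes the analogous count by one if that vertex shares its bin, and by zero otherwise. At most $2U$ vertices share a bin, so the Efron–Stein inequality gives $\mathrm{Var}\,U\le2\,\mathbb EU$.

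There are at least $U/2$ disjoint pairs of vertices lying in common bins. The greedy pairs at distance at most the bin diameter form a maximal matching among all pairs at such a distance. There are therefore at least $U/4$ of them. For $k\le2c_1n$ with $c_1$ small, choose the finest grid with $m\le n^2/(32k)$. Chebyshev's inequality gives

$$\mathbb P\{r_k>C(k/n^2)^{1/p}\}\le C/k.$$

Sum over powers of two $k\ge k_0$, use the monotonicity of $r_k$, and let $k_0$ be large. This shows that $\max_{k\le c_1n}r_k(n^2/k)^{1/p}=O_P(1)$, which proves all the claims.

*Proof for $s>1$.* Let $h\asymp n^{-1/p}$ be the side of a bin. In rescaled coordinates, $f=F(\cdot,Z_j)$ is a polynomial of degree less than $s$ plus a remainder with $C^1$ norm at most $Ch^s$. The interpolation operators are uniformly bounded, by compactness of the balls. Hence $f-\mathcal If$ has Lipschitz constant at most $Ch^s$, and it vanishes at $z_1$. The coefficient vector has norm at least one before normalization. A bin with gap $t$ therefore has bias at most $Ch^st$.

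For $0<t\le1$, let $U(t)$ count the usable bins with gap at most $t$. Each bin has probability of order $1/n$. By the multinomial formula, each bin is counted with probability of order $t^p$. For two distinct bins with probabilities $p_1,p_2$, the ratio of the joint probability to the product of the marginals is

$$\frac{(n)_{2q}}{(n)_q^2}\cdot\frac{(1-p_1-p_2)^{n-2q}}{(1-p_1)^{n-q}(1-p_2)^{n-q}}\le1+\frac Cn,$$

where $(n)_q$ is the falling factorial. So $\mathbb EU(t)\asymp nt^p$ and $\mathrm{Var}\,U(t)\le C\,\mathbb EU(t)$.

Taking $t=1$ gives the required number of contrasts. The same argument over powers of two as before shows that the ordered gaps satisfy $\max_{k\le c_1n}t_k(n/k)^{1/p}=O_P(1)$. The bias bound follows, and every support has diameter $O(h)$. ∎

If $p>2\bar s$, then $\gamma=2\bar s/p$ and Lemma 6 gives $b_k\le(\Gamma\delta_*/\delta)\,\delta k^{\gamma/2}$.

If $p\le2\bar s$, then $n^{-s/p}\le n^{-1/2}\le C\delta$, because $d\delta^2\ge c$. In that case

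$$b_k\le\Gamma n^{-s/p}(k/n)^{\bar s/p}\le C\Gamma n^{-1/4}\,\delta k^{1/4},$$

and $\gamma=1/2$.

In both cases there is a deterministic $\epsilon_n\to0$ for which the hypotheses of Proposition 1 hold with probability tending to one. That proposition holds along every deterministic sequence satisfying its hypotheses, with the same tuning constants. Conditioning on $Z$ proves Theorem 1. ∎

## Appendix C: Proofs of the Impossibility Results

### A. Proof of Proposition 2

Let $\mathbb P_0$ be the law with independent edges of probabilities $\rho F_{ij}$. Let $\Lambda_\sigma$ be the likelihood ratio, relative to $\mathbb P_0$, of the model with labels $\sigma$. Put $\Theta=\rho\delta^2K$. Then $\|\Theta\|=\lambda$, $0\le\Theta_{ij}\le C/n$, and

$$\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=\prod_{i<j}(1+\Theta_{ij}\sigma_i\sigma_j\sigma_i'\sigma_j').$$

For distinct vertices $u,v$, the Cauchy–Schwarz inequality gives

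$$\big(\mathbb E\,|\mathbb E[\sigma_u\sigma_v\mid A]|\big)^2=\big(\mathbb E_0|\mathbb E_\sigma\,\sigma_u\sigma_v\Lambda_\sigma|\big)^2\le\sum_H\prod_{ij\in H}\Theta_{ij}.$$

The sum is over edge sets $H$ whose vertices of odd degree are exactly $u$ and $v$. Each such set is an edge-disjoint union of a path from $u$ to $v$ and some cycles. The sum is therefore at most

$$\Big(\sum_{k\ge1}(\Theta^k)_{uv}\Big)\exp\Big(\sum_{k\ge3}\mathrm{tr}\,\Theta^k\Big).$$

For $k\ge2$ we have $(\Theta^k)_{uv}\le C\lambda^{k-2}/n$ and $\mathrm{tr}\,\Theta^k\le C\lambda^{k-2}$. The bound is thus $O(1/n)$. Expanding the square of the overlap gives $\mathbb E\,\mathrm{ov}(\hat\sigma)^2=O(n^{-1/2})$. ∎

### B. Proof of Theorem 2

Fix an integer $k$. Let $\phi^0=\sigma$, and let $\phi^1,\dots,\phi^k$ be independent uniform sign vectors, which we call *decoys*. In all three cases $\delta\to0$, so for large $n$ we may define an ideal model by

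$$P^*_{ij}=\rho\Big(F^0_{ij}+\delta G_{ij}\sum_{a=0}^k\phi_i^a\phi_j^a\Big).$$

This model is symmetric in $\phi^0,\dots,\phi^k$. Their Gram matrix, divided by $n$, is bounded and tends to the identity in probability. Every estimator therefore satisfies

$$\mathbb E^*\mathrm{ov}(\hat\sigma)^2=\frac1{k+1}\,\mathbb E^*\sum_{a=0}^k\frac{\langle\hat\sigma,\phi^a\rangle^2}{n^2}\le\frac{1+o(1)}{k+1}.\tag{16}$$

We now absorb the decoys into the covariate effect. Given functions with $\psi_i(Z_j)=\mathbf 1\{i=j\}$ and a symmetric set $\mathcal E$ of pairs, define

$$F(z,z')=F^0(z,z')+\delta G(z,z')\sum_{(i,j)\in\mathcal E}\sum_{a=1}^k\phi_i^a\phi_j^a\,\psi_i(z)\psi_j(z').\tag{17}$$

The resulting edge probabilities equal $P^*_{ij}$ on $\mathcal E$. Fix a smooth function $\psi$ supported in the unit ball, with $\psi(0)=1$.

*Cases (i) and (ii).* Let $r$ be the minimum distance between covariates, or its given lower bound in case (i). Take $\psi_i(z)=\psi(3(z-Z_i)/r)$, and let $\mathcal E$ contain all pairs. The supports are disjoint, so

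$$\|F-F^0\|_{C^s}\le Ck\delta r^{-s}.$$

This tends to zero in case (i). In case (ii), $\mathbb P(r\le t)\le Cn^2t^p$, so $r^{-s}=O_P(1/\delta_*)$ and the bound tends to zero in probability. The model defined by (17) is exactly the ideal model.

*Case (iii).* Choose $\xi>0$ with $\xi(s+1)/p<\epsilon$, and put $h=n^{-(1+\xi)/p}$. The probability that some $Z_i$ has $m$ other covariates within distance $2h$ is at most $n(Cn^{-\xi})^m$. For a large constant $m$ this tends to zero, and we work on the complementary event. Define

$$\psi_i(z)=\psi\Big(\frac{z-Z_i}h\Big)\prod_{j:\,0<|Z_j-Z_i|\le h}\frac{\langle z-Z_j,Z_i-Z_j\rangle}{|Z_i-Z_j|^2},\qquad a_i=\prod_{j:\,0<|Z_j-Z_i|\le h}\frac h{|Z_i-Z_j|}.$$

Then $\psi_i(Z_j)=\mathbf 1\{i=j\}$, and each point lies in at most $m$ supports. The derivatives of $\psi_i$ of order $t\le\lceil s\rceil$ are bounded by $Ca_ih^{-t}$, where constants may now depend on $m$. Let $\mathcal E=\{(i,j):a_ia_j\le1/h\}$. Interpolating between these derivative bounds gives

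$$\|F-F^0\|_{C^s}\le Ck\delta h^{-s-1}\to0.$$

It remains to show that the omitted pairs are undetectable. Choose $u<p$ with $(1+\xi)u/p=1+\xi/2$. Conditioning on $Z_i$ and using independence, we find

$$\mathbb E\,a_i^u\le\Big(1+L\int_{|x|\le h}(h/|x|)^u\,dx\Big)^n\le(1+Ch^p)^n\le C.$$

Hence

$$|\mathcal E^c|\le h^u\Big(\sum_ia_i^u\Big)^2=O_P(n^{1-\xi/2}).$$

Given all the sign vectors, the model (17) and the ideal model differ only on $\mathcal E^c$. There the edge probabilities lie in $[c\rho,1-c]$ and differ by at most $Ck\rho\delta$. The Kullback–Leibler divergence between the two graph laws is therefore at most

$$Ck^2\rho\delta^2|\mathcal E^c|=O_P\big(k^2d\delta^2n^{-\xi/2}\big)=o_P(1).$$

By Pinsker's inequality, (16) holds under (17) up to $o(1)$.

In every case, the bound on $\|F-F^0\|_{C^s}$ is uniform over the decoys. Set $F=F^0$ on the event, of vanishing probability, where this bound exceeds a suitable sequence tending to zero. Given $Z$, fix values of the decoys for which the expected squared overlap is at most its average over the decoys. The resulting $F$ does not depend on $\sigma$, and it satisfies $\limsup_n\mathbb E\,\mathrm{ov}(\hat\sigma)^2\le1/(k+1)$. Letting $k\to\infty$ sufficiently slowly completes the proof. ∎
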